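# A Short Proof of Benign Nonconvexity for Ramp Loss Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regularized ramp loss problem that arises from linear classification under Wasserstein ambiguity. Ho-Nguyen and Wright proved that, for spherically symmetric data labelled by a halfspace, this nonconvex problem has exactly one stationary point, its global minimizer. We give a short, self-contained proof in every dimension and without moment assumptions. We write the objective in two ways: in one, the length of the classifier sets a limit of integration, and in the other, its angle does. The theorem then follows from the fundamental theorem of calculus, with no differentiation under an expectation. The same formulas locate all stationary points when labels are flipped at random.

## 1 Introduction

The ramp loss is a truncated hinge loss that limits the influence of outliers on a classifier [3]. Ho-Nguyen and Wright [6] gave it a second justification. Minimizing the worst-case error probability of a linear classifier over a Wasserstein ball amounts to minimizing a regularized ramp loss. That problem is nonconvex, yet descent methods appeared to solve it globally in their experiments. They explained this by proving that, for separable and spherically symmetric data, there are no spurious stationary points.

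Their proof expresses the gradient as an expectation over a polyhedral region and then determines where this vector points. In this paper, we compute the objective instead. It depends on only two scalars, and its behavior in each can be read off directly.

### 1.1 Problem description

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ be a random feature-label pair. We write $\|\cdot\|$ for the Euclidean norm and $r_+=\max\{0,r\}$. The ramp loss is $L_R(r)=1-\min\{1,r_+\}$. Given $\epsilon>0$, the problem of [6, Section 5] is to minimize

$$
F_\epsilon(w):=\tfrac12\epsilon\|w\|^2+\mathbb E\big[L_R(y\,w^\top x)\big],\qquad w\in\mathbb R^d. \tag{1}
$$

As in [6], a point $w$ is *stationary* if $F_\epsilon$ is differentiable there and $\nabla F_\epsilon(w)=0$.

### 1.2 Contributions and outline

In Section 2, we prove the uniqueness theorem [6, Theorem 5.6], including the differentiability that its statement presupposes. The margin, conditional value-at-risk and reformulation results of [6] are separate from this theorem, and we neither use nor reprove them.

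The original proof needs four lemmas:

- a gradient formula, obtained from Clarke's theorem on generalized gradients of integrals [2];
- a result on marginal and conditional laws of spherically symmetric vectors;
- positivity of the probability of certain unbounded polyhedra;
- a property of centroids.

It then settles the case $d=2$ by a sign analysis and a dissection into two triangles and a remainder, and reduces the general case to that one.

We replace these steps by two scalar identities, (2) and (3) below. The first shows that $F_\epsilon$ is strictly convex along each ray from the origin. The second shows that it strictly increases with the angle to the true classifier. In Section 3, we use them to make the informal discussion of label flipping in [6] rigorous.

### 1.3 Related work

The starting point for (3) is the classical fact that two halfspaces at angle $\theta$ disagree with probability $\theta/\pi$; see Goemans and Williamson [5]. Our identity is a weighted version of it. Awasthi et al. [1] also write margin risks as integrals over arcs, for distributions on the circle, in their study of adversarial consistency. From [6] we keep the restriction to a plane, the use of coercivity, and the uniqueness argument along the true direction, which we phrase as strict convexity.

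That gradients of symmetric risks turn a classifier toward the target is known in several settings. Yehudai and Shamir [10] show this for a ReLU neuron with squared loss. The closest result to ours is that of Lin and Zhang [7, Lemma 1], who compute the tangential gradient of the logistic risk exactly under spherical symmetry. The angular derivative of (3) is the ramp loss counterpart of their formula. Meng et al. [8, Section 5] minimize the logistic risk first in direction and then in length, using an algebraic identity for that loss.

Diakonikolas et al. [4] show that stationary points of a narrow, normalized ramp loss lie near the target direction or its opposite, under density bounds and Massart noise. They compare the contributions of two regions to the gradient, and we use the same planar coordinates as they do. Wang et al. [9, Corollary 5.2] prove gradient alignment at acute angles for Gaussian features and a broad class of losses. Their strict slope condition excludes the ramp loss.

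## 2 Benign Nonconvexity via Length and Angle

Throughout this section, we work with the following data model.

**Assumption 2.1.** For every orthogonal matrix $H$, the vectors $Hx$ and $x$ have the same distribution. This distribution gives probability zero to every affine hyperplane. The label is $y=\operatorname{sign}((w^*)^\top x)$ for a fixed unit vector $w^*$.

The hyperplane condition follows from the absolute continuity assumed in [6]. It also admits the uniform distribution on a sphere when $d\ge2$.

We first vary the length of the classifier.

**Lemma 2.1.** *For each unit vector $u$, the function $\alpha\mapsto F_\epsilon(\alpha u)$ is strictly convex and differentiable on $(0,\infty)$. At the origin, the directional derivative $F_\epsilon'(0;w^*)$ lies in $[-\infty,0)$.*

*Proof.* Let $Z=(y\,u^\top x)_+$. Since $\min\{1,\alpha Z\}=\alpha\int_0^{1/\alpha}\mathbf 1(Z>s)\,ds$, we have

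$$
F_\epsilon(\alpha u)=\tfrac12\epsilon\alpha^2+1-\mathbb E\big[\min\{1,\alpha Z\}\big]
=\tfrac12\epsilon\alpha^2+1-\alpha\int_0^{1/\alpha}\mathbb P[Z>s]\,ds. \tag{2}
$$

The middle expression is strictly convex because $\min\{1,\alpha Z\}$ is concave in $\alpha$. The last expression is differentiable because its integrand is continuous at each $s>0$: the event $Z=s$ forces $u^\top x=\pm s$, which has probability zero.

Subtracting $F_\epsilon(0)=1$ from (2), dividing by $\alpha$ and letting $\alpha\downarrow0$ gives $F_\epsilon'(0;u)=-\mathbb E[Z]$. For $u=w^*$, we have $Z=|(w^*)^\top x|>0$ almost surely. ∎

Next we vary the angle. For $d\ge2$, $\alpha>0$ and $\phi\in[0,\pi]$, define

$$
R:=\sqrt{x_1^2+x_2^2},\qquad h(\alpha,\phi):=\frac1\pi\,\mathbb E\big[\min\{1,\alpha R\sin\phi\}\big].
$$

The function $h$ is jointly continuous by bounded convergence. It vanishes at $\phi=0$ and $\phi=\pi$. It is positive in between, since $R>0$ almost surely.

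**Lemma 2.2.** *Let $d\ge2$. If $w$ has length $\alpha>0$ and makes angle $\theta\in[0,\pi]$ with $w^*$, then*

$$
F_\epsilon(w)=f(\alpha,\theta):=\tfrac12\epsilon\alpha^2+1-\int_\theta^\pi h(\alpha,\phi)\,d\phi. \tag{3}
$$

*Proof.* An orthogonal change of coordinates preserves the law of $x$, so we may take $w=(0,\alpha,0,\dots,0)$ and $w^*=(-\sin\theta,\cos\theta,0,\dots,0)$. Write $(x_1,x_2)=R(\cos\phi,\sin\phi)$. By rotation invariance, $\phi$ is uniform on $[0,2\pi)$ and independent of $R$. In these coordinates,

$$
y\,w^\top x=\operatorname{sign}\big(\sin(\phi-\theta)\big)\,\alpha R\sin\phi .
$$

This has period $\pi$ in $\phi$, so it suffices to average over $\phi\in(0,\pi)$. On that interval, the loss equals $1$ for $\phi<\theta$ and $1-\min\{1,\alpha R\sin\phi\}$ for $\phi>\theta$. Averaging over $\phi$ and $R$ gives (3). ∎

We can now prove the theorem.

**Theorem 2.3** (Ho-Nguyen and Wright [6]). *Let $d\ge1$ and $\epsilon>0$, and suppose that Assumption 2.1 holds. Then $F_\epsilon$ is differentiable at every $w\neq0$, and its gradient there is nonzero unless $w$ is a positive multiple of $w^*$. There is exactly one stationary point. It has the form $\alpha(\epsilon)w^*$ with $\alpha(\epsilon)>0$, and it is the unique global minimizer.*

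*Proof.* *Differentiability.* For $d=1$, this is Lemma 2.1. For $d\ge2$, let $w'\to w\ne0$, with lengths $\alpha',\alpha$ and angles $\theta',\theta$. By the triangle inequalities for lengths and for angles, both $\alpha'-\alpha$ and $\theta'-\theta$ are $O(\|w'-w\|)$. The two lemmas and the continuity of $h$ give

$$
\begin{aligned}
F_\epsilon(w')-F_\epsilon(w)
&=f(\alpha',\theta)-f(\alpha,\theta)+\int_\theta^{\theta'}h(\alpha',\phi)\,d\phi\\
&=\partial_\alpha f(\alpha,\theta)\,(\alpha'-\alpha)+h(\alpha,\theta)\,(\theta'-\theta)+o(\|w'-w\|).
\end{aligned}\tag{4}
$$

The length is smooth near $w$. So is the angle, unless $\theta\in\{0,\pi\}$, in which case its coefficient $h(\alpha,\theta)$ is zero. Hence $F_\epsilon$ is differentiable at $w$.

*Uniqueness.* We consider each possible position of $w$.

- If $0<\theta<\pi$, then by (3), rotating $w$ away from $w^*$ increases $F_\epsilon$ at rate $h(\alpha,\theta)>0$. Thus $\nabla F_\epsilon(w)\ne0$.
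- If $w=-\alpha w^*$ with $\alpha>0$, then $y\,w^\top x\le0$, so $F_\epsilon(-\alpha w^*)=\tfrac12\epsilon\alpha^2+1$. This has positive derivative in $\alpha$, so again $\nabla F_\epsilon(w)\neq0$.
- The origin is neither stationary nor a local minimizer, since $F_\epsilon'(0;w^*)<0$.
- The remaining ray $\{\alpha w^*:\alpha>0\}$ contains at most one stationary point, by strict convexity.

*Existence.* The function $F_\epsilon$ is continuous by bounded convergence, and $F_\epsilon(w)\ge\frac12\epsilon\|w\|^2$. It therefore attains its minimum. Every minimizer is nonzero, hence a point of differentiability, hence stationary. ∎

*Remark 2.1.* A proof that starts from a gradient formula must justify differentiating under the expectation. The obvious dominating function is $\|x\|$, which need not be integrable under the hypotheses of [6]; the multivariate Cauchy distribution is an example. The issue does not arise here, because the integrands in (2) and (3) are bounded by $1$.

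## 3 Stationary Points under Label Flipping

Suppose now that each label is kept with probability $p\in(\frac12,1)$ and reversed otherwise, independently of $x$. With $F_\epsilon$ still denoting the noise-free objective, the new objective is

$$
G(w)=p\,F_\epsilon(w)+(1-p)\,F_\epsilon(-w).
$$

Ho-Nguyen and Wright argue informally from this decomposition that the minimizer still points along $w^*$. The next result confirms this, and shows that the noise creates exactly one additional stationary point.

**Proposition 3.1.** *Let $d\ge2$, let the noise-free data satisfy Assumption 2.1, and let $\alpha(\cdot)$ be as in Theorem 2.3. Then $G$ has exactly two stationary points,*

$$
w_+=\alpha\big(\epsilon/p\big)\,w^*\qquad\text{and}\qquad w_-=-\alpha\big(\epsilon/(1-p)\big)\,w^*.
$$

*The point $w_+$ is the unique global minimizer, and $w_-$ is a saddle point.*

*Proof.* The vector $-w$ makes angle $\pi-\theta$ with $w^*$, and $h(\alpha,\pi-\theta)=h(\alpha,\theta)$. By (3), the derivative of $G$ in $\theta$ is therefore $(2p-1)h(\alpha,\theta)$, which is positive for $0<\theta<\pi$. So all stationary points lie on the line spanned by $w^*$.

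At nonzero points of this line, (4) shows that $\nabla G$ is parallel to $w^*$. It thus suffices to examine the restriction of $G$ to the line. For $\alpha\ge0$,

$$
G(\alpha w^*)=p\,F_{\epsilon/p}(\alpha w^*)+1-p,\qquad
G(-\alpha w^*)=(1-p)\,F_{\epsilon/(1-p)}(\alpha w^*)+p.
$$

By Lemma 2.1, the origin is not stationary. By Lemma 2.1 and Theorem 2.3, the restrictions to the two open rays have exactly one critical point each, namely their minimizers $w_+$ and $w_-$.

At fixed length, $G$ strictly increases with $\theta$. Hence $w_+$ is the unique global minimizer, while $w_-$ is a strict minimum in length and a strict maximum in angle. ∎
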